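# Square-root expansions of the trajectories of horizontal linear complementarity problems beyond the sufficient case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro and Tsuchiya determined the limiting direction of the weighted infeasible trajectories of a monotone horizontal linear complementarity problem. Stoer and Wechs showed that, for sufficient problems, these trajectories are power series in the square root of the parameter $t$. We prove that every bounded trajectory of a problem given by a $\mathbf P_0$-pair of matrices is a convergent power series in $\sqrt t$, and is a power series in $t$ exactly when its limit is strictly complementary. We also identify the pairs whose trajectories exist and are unique for all solvable problems, all positive weights and all admissible perturbations. They are the $\mathbf P_0$-pairs satisfying a condition of Eaves, and for them boundedness is automatic. For an arbitrary pair of full row rank and fixed right-hand sides, all trajectories have the same expansion when the weight vector avoids a proper algebraic set. Examples show that neither the boundedness hypothesis nor the restriction on the weights can be removed.

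## 1. Introduction

Let $P,Q\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. Products and quotients of vectors are taken componentwise. The horizontal linear complementarity problem (HLCP) asks for $z=(x,y)\in\mathbb R^{2n}$ with
$$xy=0,\qquad Qy-Px=q,\qquad x\ge0,\ y\ge0. \tag{1}$$
Its solution set is written $\mathcal S$. Given a weight vector $a>0$ and a vector $b\in\mathbb R^n$, interior point methods follow the solutions of
$$xy=ta,\qquad Qy-Px=q+tb,\qquad x>0,\ y>0 \tag{2}$$
as $t\downarrow0$. A *trajectory* is a continuous map $z(t)$ which solves (2) on some interval $(0,\varepsilon)$. Trajectories that agree near $0$ are identified, and "bounded" refers to $t\downarrow 0$. Our only standing hypothesis is the following.

**Assumption 1.** The matrix $[-P,\ Q]$ has rank $n$.

Define the convex cones
$$K=\{Qy-Px: x,y\ge0\},\qquad K^\circ=\{Qy-Px:x,y>0\}.$$
We call $b$ *admissible* if $q+b\in K^\circ$. The *partition* of a solution $z^*$ is
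$$B=\{j:x_j^*>0\},\qquad N=\{j:y_j^*>0\},\qquad J=\{j:x_j^*=y_j^*=0\}.$$
The solution is *strictly complementary* if $J=\emptyset$, and *maximal* if its support contains the support of every solution.

The pair $(P,Q)$ is *monotone* if $Qv=Pu$ implies $u^Tv\ge0$. It is *column sufficient* if $Qv=Pu$ and $uv\le0$ imply $uv=0$. It is *row sufficient* if $(u,v)=(Q^Tc,-P^Tc)$ and $uv\ge0$ imply $uv=0$. It is *sufficient* if it has both properties (Cottle, Pang and Venkateswaran 1989). Finally, it is a *$\mathbf P_0$-pair* if
$$\Delta(x,y)\equiv\det\big(P\operatorname{diag}(x)+Q\operatorname{diag}(y)\big)\neq0\qquad\text{for all }x,y>0 .$$
For $Q=I$, this says that all principal minors of $P$ are nonnegative. Monotone pairs are sufficient, and sufficient pairs are $\mathbf P_0$-pairs.

For a solvable monotone HLCP and admissible $b$, Monteiro and Tsuchiya (1996) proved that $\dot z(t)$ converges if a strictly complementary solution exists, and that $\sqrt t\,\dot z(t)$ has a nonzero limit otherwise. Stoer and Wechs (1998, 1999) strengthened these conclusions to analyticity at $0$ in $t$ and in $\sqrt t$, respectively, and extended them to sufficient pairs. To our knowledge, theirs is the most general result of this kind.

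For $\mathbf P_0$ problems, existence and convergence of trajectories under boundedness conditions were studied by Kojima, Megiddo and Noma (1991), Kojima, Megiddo, Noma and Yoshise (1991), and Gowda and Tawhid (1999). Semialgebraic methods give analyticity in $t^{1/\rho}$ for some problem-dependent integer $\rho$. See Basu and Mohammad-Nezhad (2025) for polynomial optimization, and Mohammad-Nezhad, Sampourmahani and Terlaky (2026) for weighted semidefinite paths.

Our purpose is to show that $\rho=2$ suffices well beyond the sufficient case. There are three main results.

1. For a $\mathbf P_0$-pair and every $a>0$, each bounded trajectory is a power series in $\sqrt t$. It is a power series in $t$ exactly when its limit is strictly complementary (Theorem 3.1).
2. If a pair makes (2) uniquely solvable on $(0,1]$ for all solvable problems, all $a>0$ and all admissible $b$, then it is a $\mathbf P_0$-pair and these trajectories are bounded (Theorem 2.3). Hence the expansion holds for every pair whose trajectories are always well defined.
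3. For any pair satisfying Assumption 1 and any fixed $q$ and $b$, all trajectories are bounded and have the same expansion, provided that $a$ avoids a proper algebraic set (Theorem 4.1).

In the sufficient case the limit is a maximal solution, so its partition depends only on $\mathcal S$. This fails for every other $\mathbf P_0$-pair and some $q$ (Proposition 3.6). We therefore use the partition of the limit itself. The optimization problems which describe the limit and the direction in the monotone case are replaced by finite polynomial systems.

Existence and boundedness are treated in §2. The derivatives are studied in §3 for $\mathbf P_0$-pairs and in §4 for arbitrary pairs, where we also prove a converse to Theorem 3.1. An application to nonconvex quadratic programming is given in §5.

For an index set $\alpha$, we write $x_\alpha$ for the corresponding subvector and $P_\alpha$ for the corresponding columns of $P$. The vector of ones is $e$, the unit vectors are $e_j$, and $\operatorname{supp}x=\{j:x_j\ne0\}$. In all examples $Q=I$.

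## 2. Existence and boundedness of the trajectories

This section characterizes the pairs for which the trajectories are always well defined. We begin with some standard descriptions of $\mathbf P_0$-pairs.

Let $\delta_\alpha$ be the determinant of the matrix whose $j$th column is $P_j$ for $j\in\alpha$ and $Q_j$ otherwise. Then
$$\Delta(x,y)=\sum_{\alpha\subseteq\{1,\dots,n\}}\delta_\alpha\prod_{j\in\alpha}x_j\prod_{j\notin\alpha}y_j. \tag{3}$$
Moreover, $\Delta$ is the Jacobian determinant of the map
$$\Phi:\mathbb R^{2n}_{++}\to\mathbb R^n_{++}\times K^\circ,\qquad \Phi(x,y)=(xy,\ Qy-Px).$$
Call $(u,v)\in\mathbb R^{2n}$ *opposed* if, for each $j$, either $u_jv_j<0$ or $u_j=v_j=0$.

**Lemma 2.1.** *The following are equivalent:*

*(a) $(P,Q)$ is a $\mathbf P_0$-pair;*

*(b) the $\delta_\alpha$ are not all zero, and the nonzero ones have the same sign;*

*(c) the only opposed vector with $Qv=Pu$ is zero;*

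*(d) $\Phi$ is injective.*

These equivalences are essentially known (Kojima, Megiddo, Noma and Yoshise 1991; Sznajder and Gowda 1995). A proof is in the Appendix.

By (b), a $\mathbf P_0$-pair can be brought to the form $Q=I$ by exchanging some $x_j$ with $y_j$ and multiplying the linear equations by a nonsingular matrix. These operations preserve all the classes of pairs considered here.

The next condition is the horizontal form of the second condition defining the class $\mathbf L$ of Eaves (1971).

**Condition (L).** For each nonzero $(\bar x,\bar y)\ge0$ with $\bar x\bar y=0$ and $Q\bar y=P\bar x$, there is $c\in\mathbb R^n$ such that $(u,v)=(Q^Tc,-P^Tc)$ satisfies
$$0\ne(u,v)\ge0,\qquad \operatorname{supp}u\subseteq\operatorname{supp}\bar x,\qquad \operatorname{supp}v\subseteq\operatorname{supp}\bar y .$$

For any $c$, the vectors $u=Q^Tc$ and $v=-P^Tc$ satisfy
$$c^T(Qy-Px)=u^Ty+v^Tx\qquad\text{for all }x,y. \tag{4}$$
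Sufficient pairs satisfy (L), by the theorem of Adler, Cottle and Verma (2006) that sufficient matrices belong to $\mathbf L$. The condition also holds vacuously when (1) with $q=0$ has only the zero solution.

**Lemma 2.2.** *Assume (L). Let $q\in K$, $t_\nu\in(0,1]$ and $p^\nu\to p\in K^\circ$, and let $\{a^\nu\}$ be bounded. Then every sequence $z^\nu>0$ with*
$$x^\nu y^\nu=t_\nu a^\nu,\qquad Qy^\nu-Px^\nu=(1-t_\nu)q+t_\nu p^\nu$$
*is bounded.*

*Proof.* Otherwise, along a subsequence, $\|z^\nu\|\to\infty$ and $z^\nu/\|z^\nu\|$ tends to a vector $(\bar x,\bar y)$ as in (L). Take the corresponding $c,u,v$. By (4), $c^Tq\ge0$ and $c^Tp>0$. Hence
$$c^Tp^\nu\le\frac{u^Ty^\nu+v^Tx^\nu}{t_\nu}=\sum_{\bar x_j>0}\frac{u_ja_j^\nu}{x_j^\nu}+\sum_{\bar y_j>0}\frac{v_ja_j^\nu}{y_j^\nu}\longrightarrow0,$$
which contradicts $c^Tp>0$. □

**Theorem 2.3.** *The following are equivalent:*

*(a) for every $q$ with $\mathcal S\neq\emptyset$, every $a>0$, every admissible $b$ and every $t\in(0,1]$, system (2) has exactly one solution;*

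*(b) $(P,Q)$ is a $\mathbf P_0$-pair satisfying (L).*

*When these hold, (a) is valid for every $q\in K$, and the solutions form a bounded trajectory.*

*Proof.* Assume (b). Then $\Phi$ is an injective local diffeomorphism, so its image is open. By Lemma 2.2 with $t_\nu=1$, the image is also relatively closed in the convex set $\mathbb R^n_{++}\times K^\circ$; here we use that a nonnegative limit point with positive products is positive. Thus $\Phi$ is a diffeomorphism onto this set.

For $q\in K$ and admissible $b$, we have $q+tb=(1-t)q+t(q+b)\in K^\circ$. Hence $z(t)=\Phi^{-1}(ta,q+tb)$ is the unique solution of (2), and it is continuous in $t$. It is bounded by Lemma 2.2 with $p^\nu=q+b$.

Now assume (a). Taking $q=0$ and $t=1$ shows that $\Phi$ is bijective, so $(P,Q)$ is a $\mathbf P_0$-pair. To obtain (L), we adapt a sign argument used by Aganagić and Cottle (1979) for $\mathbf Q$-matrices.

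Suppose that (L) fails at $(\bar x,\bar y)$. Put $\alpha=\operatorname{supp}\bar x$ and $\beta=\operatorname{supp}\bar y$, and let $\gamma$ contain the remaining indices. The linear functionals vanishing on the null space of $[-P,\ Q]$ are exactly those in (4). Gordan's theorem of the alternative therefore gives $(\xi,\eta)$ with
$$Q\eta=P\xi,\qquad\eta_\alpha>0,\qquad\xi_\beta>0.$$
We can then choose $(x^0,y^0)>0$ so that $(x',y')=(x^0-\xi,\ y^0-\eta)$ satisfies
$$y'_\alpha<0,\qquad x'_\beta<0,\qquad x'_\gamma>0,\qquad y'_\gamma>0 .$$
Since $Qy'-Px'=Qy^0-Px^0\in K^\circ$ and $\Phi$ is onto, there is $(x,y)>0$ with
$$Qy-Px=Qy'-Px',\qquad x_\gamma y_\gamma=x'_\gamma y'_\gamma.$$
For small $\epsilon>0$, let
$$(u,v)=(\bar x,\bar y)+\epsilon\,(x'-x,\ y'-y).$$
Then $Qv=Pu$. We have $u_j>0>v_j$ on $\alpha$ and $u_j<0<v_j$ on $\beta$. On $\gamma$, equality of the products gives $u_jv_j<0$ or $u_j=v_j=0$. So $(u,v)$ is opposed and nonzero, contrary to Lemma 2.1. □

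## 3. Limiting behavior of the derivatives for $\mathbf P_0$-pairs

In this section we obtain the expansion of the trajectories and deduce the limits of their derivatives. We then characterize the coefficients and discuss the role of strict complementarity. The principal result is the following.

**Theorem 3.1.** *Let $(P,Q)$ be a $\mathbf P_0$-pair, let $a>0$ and $q,b\in\mathbb R^n$, and let $z(t)$ be a trajectory. Near $0$, $z(t)$ is a convergent Laurent series in $\sqrt t$ with finitely many negative powers. If $z(t)$ is bounded, the following hold.*

*(a) For small $t>0$,*
$$z(t)=\sum_{k\ge0}z^{[k]}\,t^{k/2}, \tag{5}$$
*and $z^*\equiv z^{[0]}$ belongs to $\mathcal S$.*

*(b) If $(B,N,J)$ is the partition of $z^*$, then*
$$x^{[1]}_N=0,\qquad y^{[1]}_B=0,\qquad x_N^{[2]}=a_N/y_N^*,\qquad y_B^{[2]}=a_B/x_B^*,$$
$$x_J^{[1]}>0,\qquad y_J^{[1]}>0,\qquad x_J^{[1]}y_J^{[1]}=a_J .$$

*(c) All coefficients of odd index in (5) vanish if and only if $J=\emptyset$.*

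*In particular, (a)–(c) hold whenever the pair also satisfies (L), $q\in K$ and $b$ is admissible.*

Two lemmas precede the proof. The first extends to $\mathbf P_0$-pairs a phenomenon known for critical points of products of powers of real affine functions (Varchenko 1995) and for the central curve of a linear program (De Loera, Sturmfels and Vinzant 2012).

**Lemma 3.2.** *Let $(P,Q)$ be a $\mathbf P_0$-pair, $w\in\mathbb R^n_{++}$ and $p\in\mathbb R^n$. Every $(x,y)\in\mathbb C^{2n}$ with $xy=w$ and $Qy-Px=p$ is real.*

*Proof.* Put $u=\operatorname{Im}x$ and $v=\operatorname{Im}y$, so that $Qv=Pu$. From $y_j=w_j/x_j$ we get $v_j=-w_ju_j/|x_j|^2$. Hence $(u,v)$ is opposed, and it vanishes by Lemma 2.1. □

The second lemma collects standard consequences of cell decomposition and Puiseux's theorem; see Bochnak, Coste and Roy (1998) and van den Dries (1998).

**Lemma 3.3.** *(a) Projections of semialgebraic sets are semialgebraic. A discrete semialgebraic set is finite. A semialgebraic set of measure zero lies in the zero set of a nonzero polynomial.*

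*(b) A semialgebraic set containing points $(t,z)$ with arbitrarily small $t>0$ contains the graph of a semialgebraic map defined on some interval $(0,\varepsilon)$.*

*(c) A semialgebraic map $z:(0,\varepsilon)\to\mathbb R^{l}$ satisfies $z(t)=\zeta(t^{1/m})$ for small $t>0$. Here $m\ge1$ is an integer, and $\zeta(r)=\sum_{k\ge k_0}\zeta^{[k]}r^k$ has real coefficients and converges in a punctured complex disc about $0$.*

The way in which reality of the complex solutions restricts the exponents is borrowed from the classical proof of Rellich's theorem on Hermitian eigenvalues (Kato 1966, Chapter II).

*Proof of Theorem 3.1.* By Lemma 2.1(d), the graph of $z$ consists of all solutions $(t,z)$ of (2) with $0<t<\varepsilon$. It is therefore semialgebraic. Take $m$ and $\zeta$ from Lemma 3.3(c). By the identity theorem, $\zeta(r)$ satisfies the two equations of (2) with $t=r^m$ for all small complex $r\ne0$.

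Let $\theta=\exp(2\pi i/m)$, and let $r>0$ be small. Since $(\theta r)^m=r^m>0$, Lemma 3.2 shows that $\zeta(\theta r)$ is real. Thus
$$\sum_{k\ge k_0}\zeta^{[k]}\sin(2\pi k/m)\,r^k=0$$
for all small $r>0$. It follows that $\zeta^{[k]}=0$ unless $2k/m$ is an integer. Only integer powers of $\sqrt t$ remain, which proves the first assertion.

Suppose that $z(t)$ is bounded. Then no negative power occurs, and letting $t\downarrow0$ in (2) gives (a).

Write $Z(s)=\sum_k z^{[k]}s^k$. Each component of $Z$ has a positive leading coefficient, and the product of the components $x_j$ and $y_j$ is $s^2a_j$. Their orders at $s=0$ are therefore $(0,2)$, $(2,0)$ or $(1,1)$. These cases correspond to $j\in B$, $j\in N$ and $j\in J$. Comparing leading coefficients gives (b).

If $J\neq\emptyset$, then $z^{[1]}\ne0$. If $J=\emptyset$, all the orders are even, so $Z(-s)>0$ for small $s>0$. Both $Z(s)$ and $Z(-s)$ then solve (2) with $t=s^2$, and they coincide by Lemma 2.1(d). This proves (c). The last assertion follows from Theorem 2.3. □

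Termwise differentiation of (5) gives the limits of the derivatives of all orders.

**Corollary 3.4.** *For a trajectory with properties (a)–(c) of Theorem 3.1,*
$$\dot x_N(t)\to a_N/y_N^*,\qquad\dot y_B(t)\to a_B/x_B^*,$$
$$z(t)-t\dot z(t)=z^*+\tfrac12\sqrt t\,z^{[1]}+O(t^{3/2}).$$
*For every $k\ge1$, if $J=\emptyset$ then $d^kz/dt^k\to k!\,z^{[2k]}$, and if $J\ne\emptyset$ then*
$$t^{k-1/2}\,\frac{d^kz}{dt^k}\ \longrightarrow\ \Big(\prod_{l=0}^{k-1}(\tfrac12-l)\Big)\,z^{[1]}\ne0 .$$

The geometric picture of the monotone case thus persists. If $J=\emptyset$, the direction of approach is transversal to every coordinate hyperplane through $z^*$. If $J\neq\emptyset$, it is parallel to the hyperplanes $x_j=0$, $j\in N$, and $y_j=0$, $j\in B$, and transversal to those indexed by $J$.

We next show that the coefficients are determined by a system of explicitly bounded size.

**Theorem 3.5.** *Let $z(t)$ be a bounded trajectory of a $\mathbf P_0$-pair, and let $k\ge0$. Suppose that $\xi(s),\eta(s)$ are real vector polynomials, that $\xi(s)>0$ for small $s>0$, and that*
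$$\xi\eta=s^2a+O(s^{2n+k+1}),\qquad Q\eta-P\xi=q+s^2b. \tag{6}$$
*Then the coefficients of $s^0,\dots,s^k$ in $(\xi,\eta)$ are $z^{[0]},\dots,z^{[k]}$. Such polynomials exist with degree at most $2n+k$.*

*Proof.* The Taylor polynomial of $Z$ of degree $2n+k$ has the required properties.

Let $(\xi,\eta)$ be any such pair, and write $(x,y)=Z(s)$. Then
$$\begin{pmatrix}\operatorname{diag}(\eta)&\operatorname{diag}(x)\\-P&Q\end{pmatrix}\begin{pmatrix}\xi-x\\ \eta-y\end{pmatrix}=\begin{pmatrix}\xi\eta-xy\\0\end{pmatrix}=O(s^{2n+k+1}).$$
The matrix is bounded and has determinant $\Delta(x,\eta)$. Since $\xi$ and $y$ are positive and bounded, every component of $\eta$ and $x$ is at least a positive constant times $s^2$ for small $s>0$. By (3) and Lemma 2.1(b), $|\Delta(x,\eta)|$ is at least a positive constant times $s^{2n}$. Cramer's rule gives $(\xi-x,\eta-y)=O(s^{k+1})$. □

With $k=2$, this characterizes the limit and the direction by finitely many linear equations, quadratic equations and sign conditions.

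It remains to compare the partition of the limit with the solution set.

**Proposition 3.6.** *Let $(P,Q)$ be a $\mathbf P_0$-pair.*

*(a) If the pair is column sufficient, the limit of a bounded trajectory is strictly complementary if and only if (1) has a strictly complementary solution.*

*(b) If the pair is not sufficient, there is $q$ with $\mathcal S\neq\emptyset$ such that, for all $a>0$ and all $b$, no trajectory converges to a maximal solution.*

*Proof.* (a) Let $\bar z\in\mathcal S$ be strictly complementary, and suppose that $J\neq\emptyset$. We have
$$(\bar x-x^*)(\bar y-y^*)=-\bar xy^*-x^*\bar y\le0,$$
so column sufficiency gives $\bar x_N=0$ and $\bar y_B=0$. Also $Qy^{[1]}=Px^{[1]}$, by (2) and (5). Hence $(u,v)=z^{[1]}-\tau(\bar z-z^*)$ satisfies $Qv=Pu$ and $u_jv_j=0$ on $B\cup N$. For $j\in J$, exactly one of $\bar x_j,\bar y_j$ is positive, so $u_jv_j<0$ when $\tau$ is large. This contradicts column sufficiency. The other implication is trivial.

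(b) Suppose first that $Qv=Pu$, $uv\le0$ and $u_iv_i<0$. The positive and negative parts of $(u,v)$ solve (1) for the same $q$. One has $x_i>0$ and the other has $y_i>0$, so no maximal solution exists.

Suppose next that the pair is not row sufficient. We may take $Q=I$. Cottle and Guu (1992) proved that a matrix is row sufficient if and only if, in each of its principal pivotal transforms, all principal submatrices of order at most two are row sufficient. After a principal pivot, there is thus a vector $c$ supported on at most two indices with $0\ne c\,(P^Tc)\le0$. This product cannot have two negative entries, by Lemma 2.1(c) applied to the transposed principal submatrix. Changing the sign of $c$ if necessary, we find that $(u,v)=(c,-P^Tc)$ has $u_i,v_i>0$ for one index $i$, and $u_jv_j=0$ for $j\ne i$.

Put $\bar x_i=\bar y_i=0$. For $j\ne i$, put $(\bar x_j,\bar y_j)=(1,0)$ if $v_j=0$, and $(0,1)$ otherwise. Let $q=Q\bar y-P\bar x$. Then $\bar z\in\mathcal S$, and $c^Tq=0$ by (4).

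Along a trajectory converging to a maximal solution, $u_jy_j+v_jx_j=O(t)$ for every $j\neq i$. By (4), also $u_iy_i+v_ix_i=O(t)$. This is impossible, because $u_iy_i+v_ix_i\ge2\sqrt{u_iv_ia_it}$. □

**Example 3.7.** Column sufficiency cannot be omitted from Proposition 3.6(a). Take $a=e$ and
$$y_1=x_1+x_2-1,\qquad y_2=t.$$
This is a $\mathbf P_0$-pair, and (L) holds with $c=e_2$. The trajectory has $x_2=1$ and $x_1=y_1=\sqrt t$, although $x=(0,2)$, $y=(1,0)$ is a strictly complementary solution.

**Example 3.8.** Without (L), negative powers can occur. Take $a=e$ and
$$y_1=x_1,\qquad y_2=x_2+t,\qquad y_3=2x_2-2x_1+t.$$
This is a $\mathbf P_0$-pair, $0\in\mathcal S$, and $b=(0,1,1)$ is admissible. Here $y_3=\sqrt{4t+t^2}-2\sqrt t$, so $x_3\sim4/\sqrt t$.

## 4. Limiting behavior of the derivatives for arbitrary pairs

We now assume only Assumption 1. The data $P,Q,q,b$ are fixed and may be degenerate; only the weights are restricted. At the end of the section we show that some restriction is needed outside the $\mathbf P_0$ class.

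For a partition $(B,N,J)$ of $\{1,\dots,n\}$, put
$$V_0=\operatorname{Range}[P_B,\ Q_N],\qquad V_1=V_0+\operatorname{Range}[P_J,\ Q_J].$$
For $(u,v)\in\mathbb R^{2n}$, put
$$g_0=Q_Nv_N-P_Bu_B-q,\qquad g_1=Q_Jv_J-P_Ju_J,\qquad g_2=Q_Bv_B-P_Nu_N-b.$$
The *limit system* of the partition is
$$uv=a,\qquad g_0=0,\qquad g_1\in V_0,\qquad g_2\in V_1,\qquad (u,v)>0. \tag{7}$$
Its $J$-part corresponds to system (55) of Monteiro and Tsuchiya (1996).

**Theorem 4.1.** *Under Assumption 1, there is a nonzero polynomial $\psi$, depending on $P,Q,q,b$, such that the following hold whenever $a>0$ and $\psi(a)\ne0$.*

*(a) The systems (7), taken over all partitions, have a finite total number $m\ge0$ of solutions. For all small $t>0$, system (2) has exactly $m$ solutions. They form $m$ trajectories, one for each solution of a limit system, and there are no other trajectories.*

*(b) The trajectory belonging to $(B,N,J)$ and $(u,v)$ has properties (a)–(c) of Theorem 3.1 with this partition, and*
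$$(x_B^*,x_J^{[1]},x_N^{[2]})=(u_B,u_J,u_N),\qquad (y_N^*,y_J^{[1]},y_B^{[2]})=(v_N,v_J,v_B).$$

*(c) Each trajectory belongs to a family which is jointly analytic in $\sqrt t$ and the weights near $(0,a)$.*

The proof groups the variables by their order of vanishing, as is customary for tropical linear spaces (Ardila and Klivans 2006). It then applies Sard's theorem, in the spirit of Chow, Mallet-Paret and Yorke (1978). The final rescaling step is the implicit function argument of Stoer and Wechs.

Let $A_1,\dots,A_{2n}$ be the columns of $[-P,\ Q]$, and let $\mu(u,v)=uv$. An *exponent vector* is $\omega\in\mathbb R^{2n}$ with $\omega_j+\omega_{n+j}=1$ for $j=1,\dots,n$. For $\lambda\in\mathbb R$, define
$$W_\lambda=\operatorname{span}\{A_k:\omega_k<\lambda\},\qquad W^+_\lambda=\operatorname{span}\{A_k:\omega_k\le\lambda\}.$$
Put $h_0=q$, $h_1=b$, and $h_\lambda=0$ for all other $\lambda$. Let
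$$\mathcal A_\omega=\Big\{c\in\mathbb R^{2n}:\ \sum_{\omega_k=\lambda}c_kA_k-h_\lambda\in W_\lambda\ \text{ for all }\lambda\in\mathbb R\Big\}.$$
Exponent vectors with entries in $\{0,\frac12,1\}$ correspond to partitions: for $j\le n$, we have $\omega_j=0,\frac12,1$ on $B,J,N$, respectively. For these vectors, (7) reads $c\in\mathcal A_\omega$, $\mu(c)=a$, $c>0$.

**Lemma 4.2.** *(a) There are finitely many distinct sets $\mathcal A_\omega$. Each is empty or an affine space of dimension $n$.*

*(b) If $z(t)$ solves (2) for small $t$ and $t^{-\omega_k}z_k(t)\to c_k>0$ for all $k$, then $\omega$ is an exponent vector, $\mu(c)=a$ and $c\in\mathcal A_\omega$.*

*(c) If $\omega$ has an entry outside $\{0,\frac12,1\}$, every positive $c\in\mathcal A_\omega$ is a critical point of $\mu|_{\mathcal A_\omega}$.*

*Proof.* (a) The set $\mathcal A_\omega$ depends only on the ordering, with ties, of $\omega_1,\dots,\omega_{2n},0,1$. Its conditions for different $\lambda$ involve disjoint variables, and the condition for $\lambda$ has rank $\dim W_\lambda^+-\dim W_\lambda$. These ranks sum to $n$, by Assumption 1.

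(b) The first two claims follow from $xy=ta$. For the third, consider the equation
$$\sum_kz_k(t)A_k=q+tb.$$
Modulo $W_0^+$, its left side tends to zero, so $q\in W_0^+$. Modulo $W_1^+$, its left side is $o(t)$, so $b\in W_1^+$. Consequently $t^{-\lambda}(q+tb)\to h_\lambda$ modulo $W_\lambda$, for every $\lambda$. Dividing the equation by $t^\lambda$ and passing to the limit modulo $W_\lambda$ gives $c\in\mathcal A_\omega$.

(c) Let $\lambda\notin\{0,\frac12,1\}$ be an entry of $\omega$. Put $d_k=c_k$ if $\omega_k=\lambda$, $d_k=-c_k$ if $\omega_k=1-\lambda$, and $d_k=0$ otherwise. Since $h_\lambda=h_{1-\lambda}=0$, the nonzero vector $d$ is parallel to $\mathcal A_\omega$. Also $c_jd_{n+j}+c_{n+j}d_j=0$ for all $j$, that is, $\mu'(c)d=0$. As $\dim\mathcal A_\omega=n$, the point $c$ is critical. □

*Proof of Theorem 4.1.* The critical values of the finitely many maps $\mu|_{\mathcal A_\omega}$ form a semialgebraic set, which has measure zero by Sard's theorem. Let $\psi$ be a nonzero polynomial vanishing on this set. Fix $a>0$ with $\psi(a)\neq0$.

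Let $\bar c$ solve (7) for a partition with exponent vector $\omega$. Then $\bar c$ is a regular point of $\mu|_{\mathcal A_\omega}$, and hence an isolated solution. By Lemma 3.3(a), $m$ is finite.

Substitute $t=s^2$ and $z_k=s^{2\omega_k}c_k$, where $c=(u,v)$. The equations of (2) become $\mu(c)=a$ and $g_0+sg_1+s^2g_2=0$. Solvability of (7) implies $q\in V_0$, so $g_0\in V_0$ and $g_1\in V_1$ for every $c$. Let $\Pi_0,\Pi_1,\Pi_2$ be the orthogonal projections onto $V_0$, $V_1\cap V_0^\perp$ and $V_1^\perp$. For $s\ne0$, the equations are equivalent to
$$\mu(c)=a,\qquad \Pi_0(g_0+sg_1+s^2g_2)+\Pi_1(g_1+sg_2)+\Pi_2g_2=0. \tag{8}$$
At $s=0$, the second equation defines $\mathcal A_\omega$. Regularity of $\bar c$ therefore means that the Jacobian of (8) with respect to $c$ is nonsingular at $(0,\bar c)$.

The analytic implicit function theorem gives a locally unique solution $c(s,a)$, analytic in $s$ and the weights. It is positive near $s=0$, and local uniqueness makes it semialgebraic. If $J=\emptyset$, then $g_1=0$ and $\Pi_1=0$. In that case (8) involves only $s^2$, so $c(s,a)$ is even in $s$. Undoing the substitution produces a trajectory satisfying (b) and (c).

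The $m$ trajectories so obtained have different leading terms, so their values are distinct for all small $t$. Suppose that (2) had further solutions for arbitrarily small $t$. By Lemma 3.3(b) and (c), there would be a map $z(t)$ consisting of further solutions, with $t^{-\omega_k}z_k(t)\to\bar c_k>0$ for some $\omega$ and $\bar c$. By Lemma 4.2 and $\psi(a)\ne0$, the entries of $\omega$ lie in $\{0,\frac12,1\}$ and $\bar c$ solves (7). Local uniqueness in (8) then identifies $z(t)$ with one of the $m$ trajectories, a contradiction.

Finally, by continuity, every trajectory coincides near $0$ with one of these $m$. □

Corollary 3.4 applies to all these trajectories. The components of the direction which are not given by (7) are obtained from one nonsingular linear system. It results from differentiating (8) at $0$, with respect to $s$ if $J\ne\emptyset$ and with respect to $t$ if $J=\emptyset$.

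The next two examples show what can happen at the excluded weights.

**Example 4.3.** Take $b=0$ and
$$y_1=x_1,\qquad y_2=x_2,\qquad y_3=x_1-x_2+x_4,\qquad y_4=1-x_3 .$$
The matrix $P$ is block triangular with monotone diagonal blocks, so this is a $\mathbf P_0$-pair. Condition (L) holds with $c=e_4$, and $b$ is admissible. System (2) reduces to
$$\frac{a_3}{x_3}-\frac{a_4}{1-x_3}=\frac{\sqrt{a_1}-\sqrt{a_2}}{\sqrt t},\qquad 0<x_3<1.$$
Thus $x_3^*$ equals $0$, $a_3/(a_3+a_4)$ or $1$ according as $a_1>a_2$, $a_1=a_2$ or $a_1<a_2$. The limit is discontinuous in the weights, so the implicit function argument cannot apply at $a_1=a_2$. Theorem 3.1 does apply there.

**Example 4.4.** Take $a=e$ and
$$y_1=x_2+t,\qquad y_2=x_1+x_2.$$
Here $0\in\mathcal S$ and $b=(1,0)$ is admissible, but the pair is not a $\mathbf P_0$-pair. Eliminating in terms of $r=y_2$ shows that the unique solution of (2) is given by
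$$x=\Big(\frac r{1+r},\ \frac{r^2}{1+r}\Big),\qquad y=(r^2,\ r),\qquad t=\frac{r^3}{1+r}.$$
The trajectory converges to $0$, but $x_1\sim t^{1/3}$ and $\sqrt t\,\dot x_1(t)\to\infty$.

The expansion fails quite generally outside the $\mathbf P_0$ class, once a single monotone pair of variables is adjoined.

**Theorem 4.5.** *Assume that $\Delta$ is not identically zero. Then $(P,Q)$ is a $\mathbf P_0$-pair if and only if, for all $a>0$ and $b,d\in\mathbb R^n$, every bounded trajectory of*
$$xy=ta,\qquad x_0y_0=t,\qquad Qy-Px-x_0d=tb,\qquad y_0-x_0=0 \tag{9}$$
*is a power series in $\sqrt t$ near $0$.*

*Proof.* The determinant $\Delta$ of the enlarged pair is $(x_0+y_0)\Delta(x,y)$. The "only if" part therefore follows from Theorem 3.1.

Suppose that $(P,Q)$ is not a $\mathbf P_0$-pair. Then the $\delta_\alpha$ take both signs. By (3), so does $\varphi(w)=\det(P+Q\operatorname{diag}(w))$ on $w>0$. Choose two positive points where the signs are opposite, and perturb them so that $\varphi$ is nonzero at every vertex of the box they span. Then $\varphi$ changes sign along an edge of this box, and it is affine on that edge. We obtain $w>0$ and an index $i$ with $\varphi(w)=0$ and $\partial_i\varphi(w)\ne0$.

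The matrix $P+Q\operatorname{diag}(w)$ thus has rank $n-1$. Its adjugate is $rl^T$, where $r$ and $l$ are nonzero right and left null vectors. Since $\partial_i\varphi(w)=r_i\,l^TQ_i$, we have $r_i\ne0$. Hence there is $\bar x>0$ with
$$\sum_j\partial_j\varphi(w)\,w_jr_j/\bar x_j\ne0. \tag{10}$$
Put $a=w\bar x^2$, $\Psi(\xi)=Q(a/\xi)-P\xi$, $d=\Psi(\bar x)$ and $b=l$. Note that $\Psi'(\xi)=-P-Q\operatorname{diag}(a/\xi^2)$.

The matrix $[\Psi'(\bar x),\ -b]$ has rank $n$, and its kernel is spanned by $(r,0)$. So the equation $\Psi(\xi)=d+\sigma b$ has an analytic curve of solutions $(\xi(\tau),\sigma(\tau))$ through $(\bar x,0)$, with tangent $(r,0)$ at $\tau=0$.

If $\sigma$ vanished identically, then $\Psi'(\xi(\tau))\xi'(\tau)=0$, and hence $\varphi(a/\xi(\tau)^2)=0$ near $\tau=0$. Differentiation at $0$ would contradict (10). Therefore $\sigma(\tau)=\kappa\tau^k+O(\tau^{k+1})$ with $k\ge2$ and $\kappa\ne0$. Changing the signs of $b$ and $\sigma$ if necessary, assume $\kappa>0$.

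For small $s>0$, let $\tau$ be the small positive root of $\sigma(\tau)=s$. Then
$$x=s\,\xi(\tau),\qquad y=s\,a/\xi(\tau),\qquad x_0=y_0=s$$
solves (9) with $t=s^2$ and defines a bounded trajectory. It satisfies
$$x=s\bar x+\kappa^{-1/k}s^{1+1/k}\,r+o(s^{1+1/k}),$$
so it is not a power series in $s$. □

## 5. Barrier trajectories of nonconvex quadratic programs

We finish by applying Theorem 4.1 to the problem
$$\text{minimize }\ \phi(x)=\tfrac12x^THx+g^Tx\qquad\text{subject to }\ Ex=f,\ x\ge0, \tag{11}$$
where $H$ is any symmetric matrix and $E$ has full row rank. For a fixed $p\in\mathbb R^n$, consider the critical points of
$$\phi(x)+t\,p^Tx-t\sum_ja_j\log x_j\qquad\text{on }\{x:Ex=f,\ x>0\}. \tag{12}$$
The choice $p=0$ gives the weighted logarithmic barrier. The choice $H=0$, $a=e$ gives the affine scaling trajectories treated in §4 of Monteiro and Tsuchiya (1996).

Let the rows of $F$ be a basis of the null space of $E$, and set
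$$P=\begin{pmatrix}-E\\FH\end{pmatrix},\qquad Q=\begin{pmatrix}0\\F\end{pmatrix},\qquad q=\begin{pmatrix}f\\Fg\end{pmatrix},\qquad b=\begin{pmatrix}0\\Fp\end{pmatrix}.$$
Assumption 1 holds, and (1) is the Karush–Kuhn–Tucker system of (11). A point $x$ is critical for (12) exactly when $(x,ta/x)$ solves (2).

**Corollary 5.1.** *Fix the data of (11) and the vector $p$. For all $a>0$ outside a proper algebraic set, the number of critical points of (12) is finite, possibly zero, and constant for small $t>0$. These points form curves $x(t)$ such that $(x(t),ta/x(t))$ is a power series in $\sqrt t$ converging to a Karush–Kuhn–Tucker pair $z^*$. It is a power series in $t$ exactly when $z^*$ is strictly complementary. If $(B,N,J)$ is the partition of $z^*$, then*
$$\phi(x(t))-\phi(x^*)=t\Big(\sum_{j\in N}a_j+\frac12\sum_{j\in J}a_j\Big)+O(t^{3/2}).$$

*Proof.* All but the last formula is contained in Theorem 4.1. Since $\phi$ is quadratic and $E(x-x^*)=0$,
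$$\phi(x)-\phi(x^*)=\tfrac12\big(\nabla\phi(x)+\nabla\phi(x^*)\big)^T(x-x^*)=\tfrac12(y-tp+y^*)^T(x-x^*).$$
We have $y^Tx=t\sum_ja_j$ and $(y^*)^Tx^*=0$. Up to terms of order $t^{3/2}$, property (b) of Theorem 3.1 gives $y^Tx^*=t\sum_{j\in B}a_j$ and $(y^*)^Tx=t\sum_{j\in N}a_j$. Finally, $tp^T(x-x^*)=O(t^{3/2})$. Substitution gives the formula. □

## Appendix

*Proof of Lemma 2.1.* By (3), (b) implies (a). Conversely, under (a), $\Delta$ has constant sign on the positive orthant. Each $\delta_\alpha$ is the value of $\Delta$ at a $0$–$1$ point in the closure of that orthant, so (b) follows.

The opposed vectors are exactly the vectors $(u,v)=(-x\xi,\ y\xi)$ with $x,y>0$ and $\xi\in\mathbb R^n$. For these,
$$Qv-Pu=\big(P\operatorname{diag}(x)+Q\operatorname{diag}(y)\big)\xi.$$
Thus (a) and (c) are equivalent.

The difference of two positive points with equal products is opposed. Conversely, every opposed $(u,v)$ is such a difference. Indeed, take $(x_j,y_j)$ equal to $(u_j,-2v_j)$, $(-2u_j,v_j)$ or $(1,1)$ according as $u_j$ is positive, negative or zero. Then $(x,y)$ and $(x+u,y+v)$ are positive and have equal products. Thus (c) and (d) are equivalent. □
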